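# A Short Proof of the Convergence Theorem for the Coordinate-wise Power Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The coordinate-wise power method of Lei, Zhong and Dhillon carries out a power step on only $k$ coordinates. Their main theorem gives linear convergence for a positive semidefinite matrix with a simple top eigenvalue, provided the start is not orthogonal to the top eigenvector and the skipped part of the residual stays small. We prove this theorem, with the same hypotheses and constants, from two elementary inequalities. A variant of the argument lets the skipped fraction scale with the square root of the relative eigengap instead of the gap itself. We also give a self-contained proof of their local rate for greedy descent on $\|A-xx^T\|_F^2$, with one coordinate updated per step.

## 1 Introduction

The power method recomputes every coordinate of its iterate, including those that barely change. Lei, Zhong and Dhillon [1] proposed two methods that update only selected coordinates: the coordinate-wise power method (CPM) and symmetric greedy coordinate descent (SGCD). Their main result [1, Theorem 4.2] concerns CPM on positive semidefinite matrices. If enough coordinates are updated, it needs the same order of iterations as the power method.

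The proof in [1] treats the skipped coordinates as noise and has three stages.

1. It bounds the residual by expanding its squared norm in sines and cosines along three orthogonal directions.
2. It uses a plane figure to obtain an inequality that has the new angle on both sides.
3. It shows by a separate estimate that the angle decreases, and substitutes this back into that inequality.

We keep the noise viewpoint and replace these stages with two observations. First, the Rayleigh quotient minimizes the residual, so we may replace it by $\lambda_1$. The residual then becomes linear in the error, and there is nothing to expand. Second, the noise can both enlarge the error and shrink the component along the top eigenvector, and one Cauchy–Schwarz inequality bounds the two effects together. The resulting bound is explicit, so the figure and the monotonicity argument are both unnecessary. The complete proof is in Appendices A.1 and A.2 and cites no convergence result.

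**Related work.** Tracking the tangent of the angle under noise follows Hardt and Price [2]. Their general lemma has different constants, and we do not use it. Dektor et al. [3] give a related one-step criterion for truncated power iteration. The minimal residual property of the Rayleigh quotient is classical [4]. Later papers analyze other coordinate-wise eigensolvers [5, 6, 7], and the only earlier proof of the CPM theorem that we know is the one in [1].

For SGCD, [1] proves strong convexity and smoothness on a ball and then quotes Nutini et al. [8], without checking that the iterates stay in the ball. The analyses in [6, 9] start from a sublevel set contained in the ball. We use a sublevel set that contains the ball, and prove a Polyak–Łojasiewicz inequality on it. Using such an inequality for greedy coordinate descent is an idea of Karimi et al. [10]. Bi et al. [11] use one for low-rank recovery, also measuring distance between outer products.

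## 2 Algorithms

Let $A\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. Assume $\lambda_1>0$, and write
$$\Delta=\lambda_1-\lambda_2,\qquad \gamma=\Delta/\lambda_1 .$$
For a vector $c$, let $c_\Omega$ agree with $c$ on the index set $\Omega$ and vanish elsewhere. We describe only the iterates of the two methods; see [1] for their implementation.

**Algorithm 1 (one step of CPM).** Given a unit vector $x$:

1. Compute $\rho=x^TAx$ and $c=Ax/\rho-x$.
2. Let $\Omega$ index $k$ entries of $c$ of largest absolute value.
3. Set $y=x+c_\Omega$ and return $x^+=y/\|y\|$.

**Algorithm 2 (one step of SGCD, $k=1$).** Given $x$, with $f(x)=\|A-xx^T\|_F^2$:

1. Choose $i$ maximizing $|\nabla_i f(x)|$.
2. Return a minimizer $x^+$ of $f$ on the line $x+\mathbb Re_i$.

## 3 Convergence Analysis

### 3.1 Convergence of CPM

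Let $\theta,\theta^+\in[0,\pi/2]$ be the angles that $x,x^+$ make with the line through $v_1$. The skipped fraction of the residual is
$$\phi=\|c-c_\Omega\|/\|c\|,$$
with $\phi=0$ if $c=0$. At the $l$-th iterate $x^{(l)}$ we write $\theta^{(l)}$ and $\phi^{(l)}(k)$.

**Lemma 3.1.** *Let $A$ be positive semidefinite, let $\theta<\pi/2$, and suppose that*
$$\kappa:=\frac{\lambda_2}{\lambda_1}+\frac{\phi}{\cos\theta}<1 .$$
*Then the step of Algorithm 1 is well defined, and $\tan\theta^+\le\kappa\tan\theta$.*

This is the contraction factor of [1, Lemma 4.1], obtained here whenever it is less than one. Iterating it gives the main theorem.

**Theorem 3.2** ([1, Theorem 4.2]). *Let $A$ be positive semidefinite, and run Algorithm 1 from a unit vector $x^{(0)}$ not orthogonal to $v_1$. Suppose that at every step*
$$\phi^{(l)}(k)\le\frac{\lambda_1-\lambda_2}{2\lambda_1(1+\tan\theta^{(l)})}. \tag{1}$$
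*Then*
$$\tan\theta^{(l)}\le\Big(\frac{\lambda_1+\lambda_2}{2\lambda_1}\Big)^{l}\tan\theta^{(0)}. \tag{2}$$
*In particular, $\tan\theta^{(l)}\le\varepsilon$ once $l\ge\frac{2\lambda_1}{\lambda_1-\lambda_2}\log\frac{\tan\theta^{(0)}}{\varepsilon}$.*

The comparison with the power method in [1] follows as before.

**Corollary 3.2.1.** *Assume also that $\lambda_2>0$, and count one CPM step as $k/n$ passes over $A$. The factor per pass in (2) is smaller than the power method's factor $\lambda_2/\lambda_1$ whenever*
$$k<n\,\log\frac{\lambda_1+\lambda_2}{2\lambda_1}\Big/\log\frac{\lambda_2}{\lambda_1}.$$

Condition (1) requires $\phi$ to be of order $\gamma\cos\theta$. Changing one estimate in the proof shows that order $\sqrt\gamma\cos\theta$ is enough.

**Proposition 3.3.** *Lemma 3.1 also holds with $\kappa=(\lambda_2/\lambda_1+\phi^2/\cos^2\theta)^{1/2}$. Consequently, if (1) in Theorem 3.2 is weakened to*
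$$\phi^{(l)}(k)\le\sqrt{\gamma/2}\,\cos\theta^{(l)},$$
*then $\tan\theta^{(l)}\le e^{-\gamma l/4}\tan\theta^{(0)}$.*

### 3.2 Local Convergence of SGCD

This subsection is independent of the previous one, and $A$ may be indefinite. Put
$$x^*=\sqrt{\lambda_1}\,v_1,\qquad r=\frac{\Delta}{30\sqrt{\lambda_1}},\qquad H=\nabla^2f(x^*),\qquad \mu_*=\min_{h\ne0}\frac{\|Hh\|_\infty}{\|h\|_1}.$$
Let $F(x)=f(x)-f(x^*)$. The rate in [1, Theorem 4.3] for $k=1$ is $1-\mu/L$, where
$$\mu=\inf_{x\ne y\in B_r(x^*)}\frac{\|\nabla f(x)-\nabla f(y)\|_\infty}{\|x-y\|_1},\qquad L=14\lambda_1-2\lambda_2+4\max_i|a_{ii}| .$$
Since $L\ge12\lambda_1$, the next theorem implies that rate on the same ball.

**Theorem 3.4.** *Suppose that $\lambda_1\ge|\lambda_n|$ and $\|x^{(0)}-x^*\|\le r$. Then the iterates of Algorithm 2 satisfy*
$$F(x^{(l)})\le\Big(1-\frac{\mu_*}{12\lambda_1}\Big)^lF(x^{(0)}),\qquad \min_\pm\|x^{(l)}\pm x^*\|^2\le\frac{3F(x^{(l)})}{\Delta}.$$
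*Moreover, $\mu_*\ge\max\{\mu,\,4\Delta/n\}$.*

**Remark:** The same bounds hold if $k>1$ coordinates are minimized one after another, starting with the greedy one, because the extra updates cannot increase $f$. Simultaneous updates can fail to converge, as observed in [6]. Appendix A.6 shows that this can happen arbitrarily close to $x^*$.

## 4 Conclusion

The convergence theorem for CPM follows from the minimal residual property of the Rayleigh quotient and one Cauchy–Schwarz inequality. The proof never uses the greedy choice of $\Omega$, so it covers every selection rule that satisfies (1).

## A Appendix

### A.1 Proof of Lemma 3.1

Scale $A$ so that $\lambda_1=1$, which does not change the iterates. Write
$$z=x/(v_1^Tx)=v_1+u,\qquad u\perp v_1,\qquad t=\|u\|=\tan\theta .$$
If $t=0$, then $c=0$ and $x^+=x$, so assume $t>0$. We have $\rho\ge\cos^2\theta>0$ and $y=Ax/\rho-(c-c_\Omega)$. Hence $y$ is a nonzero scalar times $Az-g$, where $g$ is the part of $Az-\rho z$ outside $\Omega$.

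The vector $\rho z$ is the orthogonal projection of $Az$ onto the line through $z$, so it is at least as close to $Az$ as $z$ is. Since $0\preceq I-A\preceq I$,
$$\|g\|=\phi\|Az-\rho z\|\le\phi\|Az-z\|=\phi\|(I-A)u\|\le\phi t. \tag{3}$$

Write $g=av_1+w$ with $w\perp v_1$, so that $Az-g=(1-a)v_1+(Au-w)$. Cauchy–Schwarz gives $\|w\|+t|a|\le\sqrt{1+t^2}\,\|g\|=\|g\|/\cos\theta$. Using (3) and $\|Au\|\le\lambda_2t$,
$$\|Au-w\|+t|a|\le\|Au\|+\frac{\|g\|}{\cos\theta}\le\kappa t. \tag{4}$$
Thus $|a|\le\kappa<1$, so $y\neq0$, and
$$\tan\theta^+=\frac{\|Au-w\|}{1-a}\le\frac{\kappa-|a|}{1-|a|}\,t\le\kappa t. \qquad\square$$

### A.2 Proof of Theorem 3.2

Since $1/\cos\theta\le1+\tan\theta$, condition (1) gives $\kappa\le(1-\gamma)+\gamma/2=1-\gamma/2$ at every step. Lemma 3.1 and induction give (2). The iteration count follows from $1-\gamma/2\le e^{-\gamma/2}$. $\square$

This completes the proof of the main theorem.

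### A.3 Proof of Corollary 3.2.1

The factor per pass is $\big(\frac{\lambda_1+\lambda_2}{2\lambda_1}\big)^{n/k}$. Comparing its logarithm with the negative number $\log(\lambda_2/\lambda_1)$ gives the stated range of $k$. $\square$

### A.4 Proof of Proposition 3.3

Keep the notation of A.1 and let $\eta=\phi/\cos\theta$. Only the last inequality in (4) needs a new justification. On $v_1^\perp$ we have $A^2\preceq\lambda_2A$ and $(I-A)^2\preceq I-A$. By (3), $\|g\|\le\phi\|(I-A)u\|$, so
$$\|Au\|+\frac{\|g\|}{\cos\theta}\le\sqrt{\lambda_2}\sqrt{u^TAu}+\eta\sqrt{u^T(I-A)u}\le\sqrt{\lambda_2+\eta^2}\;t .$$
The last step is Cauchy–Schwarz, since the two quadratic forms sum to $t^2$. If $\eta^2\le\gamma/2$, then $\kappa\le\sqrt{1-\gamma/2}\le e^{-\gamma/4}$, and induction gives the second claim. $\square$

### A.5 Proof of Theorem 3.4

Replacing $A$ by $A/\lambda_1$ and $x$ by $x/\sqrt{\lambda_1}$, we may assume $\lambda_1=1$. Write $v=v_1$ and $M=I-A$. Then $Mv=0$, and the other eigenvalues $b_j=1-\lambda_j$ of $M$ lie in $[\Delta,2]$.

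Put $s=\|x\|^2-1$ and $\xi_j=v_j^Tx$. From $f(x)=\|A\|_F^2-2x^TAx+\|x\|^4$ we obtain
$$F=s^2+2\sum_{j\ge2}b_j\xi_j^2,\qquad \nabla f=4(sI+M)x,\qquad \nabla^2f=4(sI+M+2xx^T).$$
In particular, $H=8vv^T+4M\succeq4\Delta I$. Therefore
$$\|Hh\|_\infty\|h\|_1\ge h^THh\ge4\Delta\|h\|_1^2/n,$$
which gives $\mu_*\ge4\Delta/n$. Taking $y=v$ and $x=v+\tau h$ with $\tau\to0$ in the definition of $\mu$ gives $\mu_*\ge\mu$.

Let $D=\|xx^T-vv^T\|_F$. Then
$$D^2=s^2+2\sum_{j\ge2}\xi_j^2\le\frac{2F}{\Delta},\qquad |\xi_1^2-1|=|v^T(xx^T-vv^T)v|\le D. \tag{5}$$
The distance bound follows, because
$$\min_\pm\|x\pm v\|^2=(|\xi_1|-1)^2+\sum_{j\ge2}\xi_j^2\le\tfrac32D^2\le 3F/\Delta .$$

**An invariant set.** Let $S=\{x:F(x)\le(\Delta/14)^2\}$. If $\|h\|\le r=\Delta/30\le1/15$, the triangle inequality in $\mathbb R^2$ gives
$$\sqrt{F(v+h)}\le\|h\|^2+\sqrt{4(v^Th)^2+2h^TMh}\le r^2+2r\le\frac{31\Delta}{450}<\frac{\Delta}{14}.$$
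So $x^{(0)}\in S$. The algorithm never increases $F$, so all iterates lie in $S$. On $S$ we have $|s|\le\Delta/14\le1/7$ and, by (5), $D\le1/7$.

**The gradient on $S$.** For $x\in S$, both $\xi_1^2$ and $(1+s/b_j)^2$ are at least $6/7$. With $p=\nabla f(x)$,
$$\frac{\|p\|_\infty^2}{\mu_*}\ge\|p\|_\infty\|H^{-1}p\|_1\ge p^TH^{-1}p=2\xi_1^2s^2+4\sum_{j\ge2}\Big(1+\frac{s}{b_j}\Big)^2b_j\xi_j^2\ge\frac{12}{7}F. \tag{6}$$

**The decrease in one step.** Since $M\preceq2(I-vv^T)$, on $S$ we have
$$\nabla^2f\preceq4(s+2+2D)I\preceq10I .$$
Let $x\in S$, let $i$ be the selected coordinate, and put $m=|p_i|=\|p\|_\infty$. If $m=0$, then $F(x)=0$ by (6) and there is nothing to prove.

Otherwise, consider the monic quartic $\psi(\alpha)=F(x-\alpha\operatorname{sign}(p_i)e_i)$, which has $\psi'(0)=-m$. Up to the first positive zero of $\psi'$, the function $\psi$ decreases. On that interval the point stays in $S$, so $\psi'(\alpha)\le-m+10\alpha$. The zero is therefore at least $m/10$. Integrating and using (6),
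$$F(x^+)\le\psi(m/10)\le F(x)-\frac{m^2}{20}\le\Big(1-\frac{3\mu_*}{35}\Big)F(x)\le\Big(1-\frac{\mu_*}{12}\Big)F(x). \qquad\square$$

### A.6 Simultaneous Updates in SGCD

Take $n=k=4$ and $A=\frac12I+\frac18\mathbf 1\mathbf 1^T$, so that $x^*=\frac12\mathbf 1$. Start from $a\mathbf 1$ with $a>0$. Minimize over each coordinate separately and apply the four updates together. The result is $T(a)\mathbf 1$, where $T(a)$ is the unique positive root $\alpha$ of
$$\alpha^3+\big(3a^2-\tfrac58\big)\alpha-\tfrac38a=0 .$$
We have $T(\frac12)=\frac12$, and implicit differentiation gives $T'(\frac12)=-\frac97$. The fixed point is repelling, so an orbit can converge to it only by landing on it exactly.

The equation is quadratic in $a$, so each point has at most two preimages under $T$. Hence only countably many values of $a$ lead to convergence to $x^*$. Theorem 3.4 therefore does not extend to simultaneous updates with arbitrary $k$.
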